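# Heuristic Dynamic Programming and Nearly Optimal Admissible Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic dynamic programming computes the optimal cost over all control sequences, but the controller sought is an admissible one, that is, a continuous stabilizing feedback. We compare the two optima for C¹ input-affine discrete-time systems that have one globally admissible control and whose transition map has full rank almost everywhere. Suppose that there are two independent inputs almost everywhere, or one nonvanishing input of fixed direction that almost everywhere moves a second state direction one step later. Then the costs of continuous, globally stabilizing feedbacks approach the unrestricted optimum in mean on every compact set, however discontinuous the optimal policy is. The conclusion can fail for scalar systems, where we characterize the admissible optimum, and for a single input of varying direction.

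## 1. Introduction

This paper asks whether the value computed by heuristic dynamic programming (HDP) can be delivered by the controllers that approximate dynamic programming (ADP) sets out to build. HDP (Werbos, 1992) is value iteration, with a critic network for the value and an action network for the control. The control is required to be *admissible*: continuous, stabilizing, and of finite cost. Continuity matters because the usual action networks are continuous functions.

(Al-Tamimi et al., 2008, 2009) posed the nonlinear discrete-time problem over admissible controls and showed that HDP converges monotonically from the zero value function. The last step of their proof treats the limiting policy as admissible, but its continuity is not established. The same notion of admissibility is used in later work, e.g. (Liu & Wei, 2014) and (Wei et al., 2016). (Bertsekas, 2017) proved convergence under general conditions to the optimum over unrestricted policies. Whether admissible controls can come close to that optimum is a separate question.

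Much of the stability theory allows discontinuous feedback. (Meadows et al., 1995) exhibited a system that requires it. The stabilizing controls of (Kellett & Teel, 2004) and (Grimm et al., 2005) may be discontinuous, and the nearly optimal continuous-time feedbacks of (Ancona & Bressan, 2007) are piecewise constant.

Smooth approximation has been studied mainly in continuous time. (Korda et al., 2016) construct rational controllers for discounted problems, and (Jones & Peet, 2020) give finite-horizon performance bounds for polynomial critics. Closest to our question, (Kunisch & Vásquez-Varas, 2024) approximate nonsmooth value functions by the costs of smooth feedbacks under Lyapunov-type hypotheses. On the other hand, (Nakamura-Zimmerer et al., 2022) observed that accurate network approximations of an optimal control can fail to stabilize. We know of no earlier result that obtains continuity, stabilization of every initial state and near optimality together for a general class of discrete-time systems with discontinuous optimal policies.

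In this paper we prove such a result. We assume that the dynamics are C¹, that one globally admissible control exists, and that the transition map has full rank almost everywhere. We also assume one of two conditions on the inputs:

- there are two independent inputs almost everywhere; or
- there is one nonvanishing input of fixed direction, which almost everywhere moves a second state direction one step later.

Then admissible costs approach the HDP limit in every $L^q$ norm, $q<\infty$, on compact sets. Moreover, every measurable feedback is a limit in measure of admissible ones. No convexity, smoothness of the value function or uniqueness of the optimal control is assumed. For analytic systems with a constant input matrix, a controllable linearization and an admissible control, the only exception is state dimension one. There the admissible optimum can exceed the HDP limit by an arbitrarily large factor.

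The difficulty is that a continuous control must take intermediate values where the optimal policy jumps. These values can create equilibria and cycles, however thin the transition region is. We perturb the current control so that a trajectory which has used an intermediate value can return to the region being modified only through a set of measure zero. We then leave the control unchanged on that set. In this way a Bellman update can be carried out, up to small measure, inside the admissible class.

Section two states the problem and the assumptions. Section three identifies the HDP limit and treats scalar systems. Section four proves the main theorems, and Section five transfers the result to action networks. Section six gives three examples that mark its limits.

## 2. The discrete-time optimal control problem

Consider the system

$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

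where $f$ and $g$ are $C^1$ and $f(0)=0$. The stage cost is $\ell(x,u)=Q(x)+u^TRu$. Here $R>0$, and $Q$ is continuous, positive definite and radially unbounded. For a feedback $u$, write $F_u(x)=F(x,u(x))$ and

$$J_u(x)=\sum_{k=0}^{\infty}\ell(x_k,u(x_k)),\qquad x_k=F_u^k(x). \tag{2}$$

**Definition 1.** Admissible control: A feedback $u$ is admissible if it is continuous on $\mathbb R^n$, $u(0)=0$, $J_u$ is finite everywhere, and $J_u(x)\to0$ as $x\to0$.

Since $\sum_kQ(x_k)\le J_u(x_0)$, an admissible control makes the origin globally asymptotically stable. This is the definition of (Al-Tamimi et al., 2009), taken on the whole state space and with continuity of the cost at the origin added.

The two optima to be compared are

$$V^*(x)=\inf_{u_0,u_1,\dots}\ \sum_{k=0}^\infty\ell(x_k,u_k)\quad(x_0=x),\qquad V_{\rm ad}(x)=\inf_{u\ \rm admissible}J_u(x). \tag{3}$$

Clearly $V^*\le V_{\rm ad}$. The first assumption below is needed for the admissible problem to make sense, and it is in force throughout.

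**Assumption 1.** There exists an admissible control $\eta$.

**Assumption 2.** The Jacobian of $F$ with respect to $(x,u)$ has rank $n$ for almost every $(x,u)$.

**Assumption 3.** One of the following holds.

- **(M)** $\operatorname{rank}g(x)\ge2$ for almost every $x$.
- **(S)** $m=1$ and $g(x)=b(x)B$, where $B$ is a fixed vector and the scalar $b$ never vanishes. The vectors $B$ and $Df(x)B$ are linearly independent for almost every $x$.

**Remark.** Suppose that $n\ge2$, $f$ is analytic, $g$ is constant with full column rank, and $(Df(0),g)$ is controllable. Then Assumptions 2 and 3 hold, because the relevant minors are analytic and nonzero at the origin.

Lebesgue measure is denoted by $\lambda$, and a null set is a set of measure zero. We use two standard facts. A $C^1$ map between spaces of equal dimension sends null sets to null sets. If a $C^1$ map has a surjective derivative almost everywhere, then preimages of null sets are null.

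## 3. The HDP algorithm

### 3.1 The limit of the HDP algorithm

For a function $W$ and a feedback $a$, define

$$TW(x)=\inf_w\big[\ell(x,w)+W(F(x,w))\big],\qquad T_aW(x)=\ell(x,a(x))+W(F_a(x)). \tag{4}$$

HDP is the iteration $V_{i+1}=TV_i$ with $V_0=0$. The following facts are standard, cf. (Bertsekas, 2017).

**Lemma 1.**

a) $V_i\uparrow V^*$. For each initial state, every minimizing sequence in the definition of $V^*$ has a subsequence that converges termwise to an optimal control sequence.

b) The functions $U_k=T^kJ_\eta$ are upper semicontinuous and $\inf_kU_k=V^*$. In particular, $V^*$ is upper semicontinuous.

*Proof:* $V_i(x)$ is the optimal $i$-step cost, so it is nondecreasing in $i$ and at most $V^*(x)$. Choose controls that achieve it to within $1/i$. They are bounded because $R>0$, so a subsequence converges termwise. Every partial sum of the cost of the limit is at most $\lim V_i(x)$. Hence $\lim V_i=V^*$. The same compactness argument applies to any minimizing sequence.

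$U_k(x)$ is the infimum, over $k$ controls, of the $k$-step cost plus $J_\eta(x_k)$. Thus $U_k\ge V^*$. It is upper semicontinuous because $J_\eta$ is continuous, as shown in Lemma 2 below. Along an optimal trajectory $x_k\to0$, so $J_\eta(x_k)\to0$ and $U_k(x)\to V^*(x)$. ■

### 3.2 The special case of scalar systems

Let $n=m=1$ and let $g$ be nowhere zero, so that $\eta=-f/g$ is admissible. Call a trajectory *nested* if

$$x_ix_j<x_i^2\qquad\text{whenever } i<j \text{ and } x_i\ne0 . \tag{5}$$

This says that successive visits to each side of the origin move strictly inward. The sign argument below is classical for interval maps, cf. (Coppel, 1955).

**Proposition 1.** For such a system, $V_{\rm ad}(x)$ is the infimum of the cost over nested trajectories from $x$. It equals $V^*(x)$ if and only if some optimal trajectory from $x$ is nested.

*Proof:* Let $u$ be admissible and $k\ge1$. The function $F_u^k(x)-x$ has no zero on $(0,\infty)$. It is negative there, since otherwise positive states would not converge to the origin. Likewise it is positive on $(-\infty,0)$. This gives (5).

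Conversely, take a nested trajectory of finite cost. Applying $\eta$ at a late time sends it to the origin and adds arbitrarily little cost. So assume that $x_0,\dots,x_{N-1}$ are nonzero and that $x_k=0$ for $k\ge N$.

By (5), the nonzero states are distinct, and the segment from $0$ to $x_{i+1}$ contains no $x_j$ with $j\le i$. Choose disjoint closed intervals $I_j$ centered at $x_j$, $j<N$, such that $I_j$ misses these segments for all $i\ge j$. Take continuous $\theta_j:\mathbb R\to[0,1]$ supported in $I_j$ with $\theta_j(x_j)=1$, and put $\Phi=\sum_jx_{j+1}\theta_j$.

An orbit of $\Phi$ visits the intervals in strictly increasing order, and it goes to $0$ once it is outside them. Hence $\Phi^{N+1}=0$. The control $(\Phi-f)/g$ is therefore admissible, and it produces the given trajectory.

Finally, suppose that $V_{\rm ad}(x)=V^*(x)$. By Lemma 1, some optimal trajectory is a limit of nested ones, so it satisfies $x_ix_j\le x_i^2$ for $i<j$. Equality with $x_i\neq0$ would give a removable loop of positive cost. Thus this trajectory is nested. The converse follows from the formula for $V_{\rm ad}$. ■

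## 4. Convergence of admissible costs to the HDP limit

We first record a standard Lyapunov robustness property.

**Lemma 2.** Let $u$ be admissible. Then $J_u$ is continuous, and $F_u^k\to0$ uniformly on compact sets. For every $\delta\in(0,1]$ there is a continuous $\tau:\mathbb R^n\setminus\{0\}\to(0,\delta]$ such that every continuous $v$ with $v(0)=0$ and $|v-u|\le\tau$ off the origin satisfies

$$\ell(x,v(x))+(1+\delta)J_u(F_v(x))\le(1+\delta)J_u(x). \tag{6}$$

Every such $v$ is admissible, with $J_v\le(1+\delta)J_u$. One can choose $v$ to be $C^1$ off the origin, and equal to $u$ near the origin if $u$ is $C^1$ there.

*Proof:* Write $J_u(x')$ as its first $N$ terms, which are continuous in $x'$, plus $J_u(F_u^N(x'))$. Given $x$, the last term is uniformly small for $x'$ near $x$ once $N$ is fixed large enough. So $J_u$ is continuous. By Dini's theorem, $J_u\circ F_u^k\downarrow0$ uniformly on compact sets. Since $Q\le J_u$, also $F_u^k\to0$ uniformly there.

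The set of pairs $(x,w)$ with $\ell(x,w)+(1+\delta)J_u(F(x,w))<(1+\delta)J_u(x)$ is open, and it contains $(x,u(x))$ for $x\ne0$. Let $\tau(x)$ be the least of $\delta$, $|x|$, and half the distance from $(x,u(x))$ to the complement of this set. Then (6) holds, and summing it along trajectories gives the bound on $J_v$. The last assertion follows by a smooth partition of unity. ■

The next lemma allows a large change in the control, provided that no trajectory can use the change twice.

**Lemma 3.** Let $u$ be admissible, and let $D$ be a bounded open set with $0\notin\bar D$. Let $p:\bar D\times[0,1]\to\mathbb R^m$ be continuous, with $p(y,0)=u(y)$, and suppose that

$$F_u^k\big(F(y,p(y,s))\big)\notin D\qquad\text{for all } y\in D,\ s\in[0,1],\ k\ge0. \tag{7}$$

For $t>0$ put $\chi_t(x)=\min\{1,\,t\operatorname{dist}(x,\mathbb R^n\setminus D)\}$. Define $u_t(x)=p(x,\chi_t(x))$ on $D$, and $u_t=u$ elsewhere.

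Then $u_t$ is admissible. If the $F_u$-trajectory from $x$ misses $D$, then $J_{u_t}(x)=J_u(x)$. If its first point in $D$ is $y$, then

$$J_{u_t}(x)=J_u(x)+d(y,\chi_t(y)),\qquad d(y,s)=\ell(y,p(y,s))+J_u\big(F(y,p(y,s))\big)-J_u(y). \tag{8}$$

*Proof:* The control $u_t$ is continuous because $\chi_t=0$ on $\partial D$. A trajectory follows $F_u$ until it first lies in $D$. After one modified step, (7) shows that it follows $F_u$ forever. This proves the cost formulas. Trajectories that start near the origin miss $D$, so $J_{u_t}=J_u$ near the origin. ■

The main step is to arrange (7) on almost all of a region whose size does not depend on $u$.

Under (S), choose linear coordinates $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $B$ is the last unit vector. Write $\pi(x)=z$ and $\psi=\pi\circ f$. Then

$$\pi(F(x,w))=\psi(x)\ \text{ for all } w,\qquad \partial_y\psi\ne0\ \text{ almost everywhere}. \tag{9}$$

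**Definition 2.** Cell: A cell is a closed cube $C$ with $0\notin C$. Under (S) we also require $\psi(C)\cap\pi(C)=\emptyset$.

Let $Z=\{0\}$ under (M), and $Z=\{\psi=\pi\}$ under (S). Every sufficiently small cube containing a given point outside $Z$ is a cell. The set $Z$ is null. Indeed, under (S) the derivative of $\psi-\pi$ vanishes almost everywhere on $Z$, whereas $\partial_y(\psi-\pi)=\partial_y\psi\neq0$ almost everywhere.

**Lemma 4.** Let Assumptions 2 and 3 hold. Let $u$ be admissible, $C$ a cell, $a$ any continuous feedback, and $\delta\in(0,1)$. Then there are an admissible $\tilde u$, an open set $O\subset C$, and a continuous $p:\bar O\times[0,1]\to\mathbb R^m$ such that:

a) $|\tilde u-u|\le\delta$, $\ J_{\tilde u}\le(1+\delta)J_u$, and $\lambda(C\setminus O)<\delta$;

b) $p(x,0)=\tilde u(x)$ and $|p(x,s)-(1-s)u(x)-sa(x)|\le\delta$;

c) condition (7) holds for the control $\tilde u$ and the set $D=O$.

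*Proof:* By Lemma 2, with $\delta/3$ used both there and in what follows, we may assume that $u$ is $C^1$ off the origin. Let $\tau$ be the tolerance that Lemma 2 gives for $u$.

We will construct $\tilde u$, which is $C^1$ off the origin and satisfies $|\tilde u-u|\le\tau$, together with an open set $O_1$ and a map $p$ satisfying a) and b). They will have the further property that, for the compact set

$$X=\{F(x,p(x,s)):x\in\bar O_1,\ s\in[0,1]\},$$

all the sets $C\cap F_{\tilde u}^k(X)$, $k\ge0$, are null.

This suffices. These sets are compact, and by Lemma 2 only finitely many of them are nonempty. Removing them from $O_1$ leaves an open set $O$ of the same measure, for which c) holds.

*Case (M).* Let $\bar x$ be an interior point of $C$ with $\operatorname{rank}g(\bar x)\ge2$. Choose a $2\times n$ matrix $P$ such that $Pg(\bar x)$ has rank two. Near $\bar x$, the matrix $Pg(x)$ has a $C^1$ right inverse $G(x)$. Put $w_s=(1-s)u(\bar x)+sa(\bar x)$ and

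$$p(x,s)=w_s+G(x)P\big[F(\bar x,w_s)-F(x,w_s)\big]. \tag{10}$$

Then $PF(x,p(x,s))=PF(\bar x,w_s)$. The right side is affine in $s$, so it stays on one line in $\mathbb R^2$. Hence all the points $F(x,p(x,s))$ lie in one hyperplane of $\mathbb R^n$. On every sufficiently small closed ball centered at $\bar x$, we also have

$$|p(x,s)-(1-s)u(x)-sa(x)|\le\tau(x).$$

By the Vitali covering theorem, finitely many disjoint balls of this kind, contained in $C$, cover all of $C$ except for measure less than $\delta/2$. Let $O_1$ be the union of slightly smaller concentric open balls. On each original ball put

$$\tilde u=u+\theta\,\big(p(\cdot,0)-u\big),$$

where $\theta$ is a smooth cutoff with values in $[0,1]$, supported in the interior of that ball and equal to one on the smaller ball. Put $\tilde u=u$ elsewhere.

The set $X$ lies in finitely many hyperplanes. The map $F_{\tilde u}$ fixes the origin and is $C^1$ elsewhere, so every $F_{\tilde u}^k(X)$ is null.

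*Case (S).* Here $X$ can have interior, and we make its next image null instead. Let $h$ be the last coordinate of $F_u$. Let $L$ bound the absolute value of the last coordinate of $F(x,w)$ for $x\in C$ and $|w|\le\max_C(|u|+|a|)+1$.

By (9) and Fubini's theorem, for almost every $\bar z\ne0$ the curve $\psi(\bar z,\cdot)$ is constant on no interval. Fix such a $\bar z$. There are partitions $y_0<\dots<y_N$ of an interval containing $[-L-1,L+1]$, of arbitrarily small mesh, with

$$\psi(\bar z,y_{i-1})\ne\psi(\bar z,y_i)\qquad(1\le i\le N).$$

Choose smooth $\theta_i:\mathbb R^{n-1}\to[0,1]$, equal to zero near $\psi(\bar z,y_{i-1})$ and to one near $\psi(\bar z,y_i)$. With $h_i=h(\bar z,y_i)$, define

$$H(z,y)=h_{i-1}+(h_i-h_{i-1})\,\theta_i(\psi(z,y)),\qquad y_{i-1}\le y\le y_i. \tag{11}$$

Near $(\bar z,y_i)$ this function equals the constant $h_i$, so $H$ is $C^1$ for $z$ near $\bar z$. Take the mesh small, and then take a small closed ball centered at $\bar z$ that excludes $0$. For $z$ in this ball and $|y|\le L+1$, we have $|H-h|\le\tau|b|$. By (11), the image of this cylinder under $(\psi,H)$ lies in $N$ graphs of continuous functions on $\mathbb R^{n-1}$. It is therefore null.

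By the Vitali covering theorem, choose finitely many disjoint balls of this kind that cover all of $\psi(C)$ except for a set of arbitrarily small $(n-1)$-dimensional measure. Let $Y$ be the union of slightly smaller concentric open balls, and put

$$O_1=\operatorname{int}C\cap\psi^{-1}(Y).$$

Assumption 2 implies that $D\psi$ has rank $n-1$ almost everywhere. So the image under $\psi$ of Lebesgue measure on $C$ is absolutely continuous, and we can arrange $\lambda(C\setminus O_1)<\delta$.

On the cylinders put $\tilde u=u+\theta(H-h)/b$, and put $\tilde u=u$ elsewhere. Here $\theta$ is a smooth cutoff with values in $[0,1]$, supported in the interiors of the cylinders and equal to one on $\bar Y\times[-L,L]$. Finally, put

$$p(x,s)=(1-s)\tilde u(x)+sa(x).$$

By (9) and Definition 2, $X$ misses $C$. Also $X\subset\bar Y\times[-L,L]$, where $F_{\tilde u}=(\psi,H)$. So $F_{\tilde u}(X)$ is null, and as before so are all later images. ■

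We can now perform a Bellman update without leaving the admissible class.

**Lemma 5.** Let Assumptions 2 and 3 hold. Let $u$ be admissible, $C$ a cell, $a$ a continuous feedback, and $\varepsilon\in(0,1)$. Then there is an admissible $u'$ such that, outside a set of measure less than $\varepsilon$,

$$J_{u'}\le J_u+\varepsilon\ \text{ on }\{|x|\le1/\varepsilon\},\qquad J_{u'}\le T_aJ_u+\varepsilon\ \text{ on } C. \tag{12}$$

Moreover, $J_{u'}\le2J_u+M$ everywhere, where

$$M=\max\Big\{\ell(x,w)+2J_u(F(x,w)):\ x\in C,\ |w|\le\max_C(|u|+|a|)+1\Big\}. \tag{13}$$

*Proof:* Apply Lemma 4 with $\delta<\varepsilon/2$. Form $d$ as in (8) with $\tilde u$ in place of $u$, and apply Lemma 3 to $\tilde u$ on the open set $D=\{x\in O:d(x,1)<0\}$. Call the resulting controls $\tilde u_t$. By (8), they all satisfy $J_{\tilde u_t}\le2J_u+M$.

At each point of $D$, $\chi_t=1$ for all large $t$. Hence, for each fixed $x$ and all large $t$,

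$$J_{\tilde u_t}(x)\le J_{\tilde u}(x),\qquad\text{and}\qquad J_{\tilde u_t}(x)\le\ell(x,p(x,1))+J_{\tilde u}\big(F(x,p(x,1))\big)\ \text{ if } x\in O. \tag{14}$$

The second inequality is an equality on $D$. On $O\setminus D$ it follows from the first, since $d(x,1)\ge0$ there.

We have $J_{\tilde u}\le(1+\delta)J_u$ and $|p(x,1)-a(x)|\le\delta$. By uniform continuity on compact sets, (14) implies (12), with $O$ in place of $C$, if $\delta$ was chosen small enough.

By dominated convergence, the measure of the subset of $C\cup\{|x|\le1/\varepsilon\}$ where (14) fails tends to zero as $t\to\infty$. Take $u'=\tilde u_t$ with $t$ so large that this measure is less than $\varepsilon/2$. ■

**Theorem 1.** Let Assumptions 1–3 hold. Let $\Omega$ be compact and $\varepsilon>0$.

a) For every $q\in[1,\infty)$ there is an admissible control $u$ with

$$\int_\Omega\big(J_u(x)-V^*(x)\big)^q\,dx<\varepsilon. \tag{15}$$

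Consequently there is one sequence of admissible controls $u_j$ with $J_{u_j}\to V^*$ almost everywhere on $\mathbb R^n$, and the HDP iterates converge to $V_{\rm ad}$ almost everywhere.

b) For every measurable feedback $v$ there is an admissible control $u$ with

$$\lambda\{x\in\Omega:|u(x)-v(x)|>\varepsilon\}<\varepsilon .$$

*Proof:* We run an asynchronous value iteration, cf. (Bertsekas & Tsitsiklis, 1996), and follow each of its steps with admissible controls.

*Step 1: a countable family of updates.* By Assumption 2, $[D_xF(x,w)\ \ g(x)]$ has rank $n$ for almost every $(x,w)$. At such a point some matrix $K$ makes $D_xF+gK$ invertible: let $gK$ map the kernel of $D_xF$ onto a complement of its range, and let $K$ vanish on a complement of that kernel. The determinant is polynomial in $K$, so almost every $K$ works.

Substitute $w=c+Kx$ and use Fubini's theorem. For almost every $(c,K)$, the feedback $a(x)=c+Kx$ has $DF_a$ invertible almost everywhere. Fix a countable dense family $\mathcal A$ of such feedbacks. Then preimages of null sets under each $F_a$, $a\in\mathcal A$, are null, and $\{a(x):a\in\mathcal A\}$ is dense in $\mathbb R^m$ for every $x$.

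*Step 2: attainable functions.* Call a Borel function $W\ge0$ *attainable* if there are admissible controls $u_j$, with costs uniformly bounded on each bounded set, such that $\limsup_jJ_{u_j}\le W$ almost everywhere. The function $J_\eta$ is attainable.

Let $W$ be attainable, $C$ a cell and $a\in\mathcal A$. We claim that

$$W'=\min\{W,\,T_aW\}\ \text{ on } C,\qquad W'=W\ \text{ elsewhere}, \tag{16}$$

is attainable. Apply Lemma 5 to $u_j$ with accuracy $2^{-j}$, obtaining $u_j'$. Since $u_j^TRu_j\le J_{u_j}$, the controls $u_j$ are uniformly bounded on $C$. The constants (13) are therefore bounded in $j$, and the costs $J_{u_j'}$ are uniformly bounded on each bounded set.

By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of the exceptional sets of Lemma 5. By Step 1, $\limsup_jJ_{u_j}(F_a(x))\le W(F_a(x))$ almost everywhere. Now (12) gives $\limsup_jJ_{u_j'}\le W'$ almost everywhere, as claimed.

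*Step 3: the limit.* List the pairs $(C,a)$, where $C$ is a cell with rational vertices and $a\in\mathcal A$, so that each pair occurs infinitely often. Start from $W_0=J_\eta$ and apply (16) along this list. We obtain attainable functions $W_i\downarrow W_\infty$ with

$$W_\infty\le T_aW_\infty\quad\text{on }\mathbb R^n\setminus Z,\ \text{ for every } a\in\mathcal A .$$

We show by induction that $W_\infty\le U_k$ almost everywhere. This holds for $k=0$. If it holds for $k$, then Step 1 gives, almost everywhere,

$$W_\infty\le\inf_{a\in\mathcal A}T_aU_k=TU_k=U_{k+1}.$$

The middle equality holds because an upper semicontinuous function of the control has the same infimum on a dense set as on $\mathbb R^m$. By Lemma 1, $W_\infty\le V^*$ almost everywhere.

Since $W_i\le J_\eta$, dominated convergence gives an index $i$ with $\int_\Omega(W_i-V^*)_+^q\,dx<\varepsilon$. Let $u_j$ be controls that show $W_i$ to be attainable. Their costs are uniformly bounded on $\Omega$, so the reverse Fatou lemma gives (15) with $u=u_j$ for large $j$.

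To obtain almost everywhere convergence, apply (15) with $q=1$, $\Omega=\{|x|\le j\}$ and $\varepsilon=2^{-j}$, and sum over $j$. This proves a).

*Step 4: density.* By Lusin's theorem, choose a continuous $a$ that equals $v$ on $\Omega$ outside a set of measure $\varepsilon/3$. Choose disjoint cells $C_1,\dots,C_N$ that cover $\Omega$ up to measure $\varepsilon/3$.

Starting from $\eta$, treat the cells in turn by Lemma 4, followed by Lemma 3 with $D=O$ and $t$ large. Each step changes the control by at most $\delta$ outside the current cell. Inside that cell, it brings the control within $\delta$ of $a$ except on a set of measure less than $2\delta$. Taking $\delta<\varepsilon/(6N)$ proves b). ■

**Remark.** By Lemma 1, for almost every $x$ each cluster point of the sequence $u_j(x)$ in part a) is an optimal control at $x$. Part b) is in the spirit of the Lusin-type theorem of (Alberti, 1991). It shows that closeness in measure to a given feedback, even a destabilizing one, never rules out global stability.

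With two independent inputs at every nonzero state, the two optima agree at every point. The proof is a general position argument and does not use Assumption 2.

**Theorem 2.** Let Assumption 1 hold, and let $\operatorname{rank}g(x)\ge2$ for all $x\ne0$. Then $V_{\rm ad}=V^*$ everywhere.

*Proof:* It suffices to show that $V_{\rm ad}\le TV_{\rm ad}$. Indeed, since $V_{\rm ad}\le J_\eta$, this gives $V_{\rm ad}\le U_k$ for every $k$. The inequality is trivial at the origin.

Fix $x\ne0$, $w\in\mathbb R^m$, an admissible $u$, and $\delta\in(0,1)$. We construct an admissible control whose cost at $x$ is at most $\ell(x,w)+(1+\delta)J_u(F(x,w))$. By Lemma 2, it is enough to do so when $u$ is $C^1$ off the origin, and for a dense set of $w$.

Since $F_u(x)\ne x$ and $\operatorname{rank}g(x)\ge2$, we may therefore assume that the segment $\Gamma$ from $F_u(x)$ to $F(x,w)$ misses $x$.

Consider continuous controls $v$ that are $C^1$ off the origin and satisfy $v(0)=0$, $v(x)=u(x)$ and $|v-u|<\tau$ off the origin. Write $\Gamma_k=F_v^k(\Gamma)$. By (6),

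$$J_u\circ F_v\le J_u-Q/2 .$$

So the set $S=\{J_u<J_u(x)/2\}$ is forward invariant, and $\Gamma_N\subset S$ for some $N$ independent of $v$. Starting from $v=u$, we arrange by induction that $x\notin\Gamma_0\cup\dots\cup\Gamma_N$.

Suppose that $x\notin\Gamma_0\cup\dots\cup\Gamma_k$. The compact set $\Lambda=\{y\in\Gamma_k:F_v(y)=x\}$ is then disjoint from $\{0,x\}\cup\Gamma_0\cup\dots\cup\Gamma_{k-1}$. Choose a smooth cutoff $\theta$, equal to one near $\Lambda$, whose compact support misses the latter set. Replace $v$ by $v+\theta e$, where $e\in\mathbb R^m$ is small. This leaves $\Gamma_0,\dots,\Gamma_k$ unchanged.

For small $e$, any point $y\in\Gamma_k$ that is now mapped to $x$ lies where $\theta=1$. It therefore satisfies

$$g(y)e=x-F_v(y). \tag{17}$$

The set $\Gamma_k$ is the image of a curve $y(s)$ that is $C^1$ wherever $y(s)\ne0$. Locally in $s$, an invertible $2\times2$ minor of $g$ turns (17) into an expression for two coordinates of $e$ as $C^1$ functions of $s$ and the other $m-2$ coordinates. Hence the vectors $e$ for which (17) has a solution $y\in\Gamma_k\setminus\{0\}$ form a null set. A small $e$ outside this set completes the induction step.

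Now put $p(y,s)=v(y)+s(w-u(x))$, and let $D$ be a small ball centered at $x$ that misses $S$. By continuity, the $F_v$-trajectories from the points $F(y,p(y,s))$, $y\in D$, miss $D$ up to time $N$ and then lie in $S$. So Lemma 3 applies to $v$. For large $t$ it gives an admissible control whose cost at $x$ is $\ell(x,w)+J_v(F(x,w))$, and $J_v\le(1+\delta)J_u$. ■

## 5. Neural network approximation for the action

Call a family $\mathcal N$ of $C^1$ feedbacks vanishing at the origin *universal* if it approximates every such feedback in the $C^1$ norm on compact sets. Polynomial action networks with all monomials of positive degree are universal. So are smooth sigmoidal networks with their value at the origin subtracted (Hornik et al., 1990).

**Corollary 1.** Let Assumptions 1–3 hold, with $Q(x)=O(|x|^2)$ near the origin. Suppose that $\eta$ is $C^1$ near the origin and that $DF_\eta(0)$ has spectral radius less than one. Let $\mathcal N$ be universal. Then for every compact $\Omega$, $q\in[1,\infty)$ and $\varepsilon>0$, some $\hat u\in\mathcal N$ makes the origin locally exponentially stable, drives every state of $\Omega$ to the origin, and satisfies (15).

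*Proof:* Each modification in the proof of Theorem 1 can be chosen to leave the control unchanged near the origin. With one more use of Lemma 2, we may therefore take the control $u$ in (15) to be $C^1$ and equal to $\eta$ near the origin. Choose $\hat u_j\in\mathcal N$ converging to $u$ in $C^1$ on compact sets.

In a suitable norm, $DF_\eta(0)$ is a strict contraction. Hence there is a ball about the origin on which the maps $F_{\hat u_j}$, for large $j$, contract at a common rate. On this ball $J_{\hat u_j}(x)\le c|x|^2$, with $c$ independent of $j$.

By Lemma 2, $F_u^N(\Omega)$ lies in an arbitrarily small ball when $N$ is large. The first $N$ states and controls under $\hat u_j$ converge to those under $u$, uniformly on $\Omega$. So $\Omega$ is attracted to the origin for large $j$, and $J_{\hat u_j}\to J_u$ uniformly on $\Omega$. ■

**Remark.** The nonlinear example of (Al-Tamimi et al., 2009) has $f(x)=(0.2x_1e^{x_2^2},\,0.3x_2^3)^T$ and $g=(0,-0.2)^T$. With a quadratic cost it satisfies all these hypotheses, with (S) and $\eta=1.5x_2^3$.

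## 6. Examples

In this section $Q(x)=|x|^2$, $R$ is a scalar, and $\varphi(t)=4t(1-t)$. Subscripts denote coordinates, and $x^+$ denotes the next state.

### 6.1 Scalar system example

Consider

$$x^+=\varphi(x)+u. \tag{18}$$

The polynomial control $\eta=-\varphi$ is admissible. With zero input the state moves $1/2\to1\to0$, so $V^*(1/2)\le5/4$. By upper semicontinuity, there is an interval around $1/2$ on which $V^*<2$ and $\varphi(x)-x>1/3$.

By (5), every admissible control has $u<-1/3$ on this interval. Hence $V_{\rm ad}\ge R/9$ there. The ratio $V_{\rm ad}/V^*$ thus exceeds $R/18$ on an interval, and for large $R$ the HDP iterates do not converge to the optimum over admissible controls.

### 6.2 Second-order system example

Append to (18) a copy of its previous state:

$$x_1^+=x_2,\qquad x_2^+=\varphi(x_2)+u. \tag{19}$$

The control $\eta=-\varphi(x_2)$ reaches the origin in two steps, and the linearization is controllable. Theorem 1 and Corollary 1 apply, so the gap disappears almost everywhere.

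It does not disappear everywhere. Let $u$ be admissible, and write $F_u(x)=(x_2,h(x))$. The function $\rho(t)=t-h(t,t)$ vanishes only at $t=0$, because its zeros are equilibria.

We use the following classical fact. If the origin is an asymptotically stable fixed point of a continuous map $\Phi$, then $x-\Phi(x)$ has degree one on small spheres about the origin (Krasnosel'skii & Zabreiko, 1984). Linear homotopies that vanish only at the origin take $x-F_u(x)$ first to $(x_1-x_2,\rho(x_2))$, and then to $(x_1,\rho(x_2))$. Degree one therefore forces $\rho(t)>0$ for $t>0$.

At $\bar x=(1/2,1/2)$ this gives $u(\bar x)<-1/2$. With zero input, on the other hand, $\bar x\to(1/2,1)\to(1,0)\to0$. Hence

$$V_{\rm ad}(\bar x)\ge R/4,\qquad V^*(\bar x)\le11/4 .$$

So under (S), "almost everywhere" in Theorem 1 cannot be replaced by "everywhere", and (15) cannot be replaced by a uniform bound. For large $R$ every optimal control at $\bar x$ is close to zero. An action network that fits the optimal policy well at this one state is therefore not admissible.

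### 6.3 Example with a varying input direction

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to one on $[1/3,2]$, zero outside $(1/4,3)$, and analytic on the two remaining open intervals. Consider

$$x_2^+=\varphi(x_2)+u,\qquad x_1^+=\Psi(x,x_2^+),$$
$$\Psi(x,s)=(1-\beta(x_2))\,x_2+\beta(x_2)\big(x_1+x_2^2(s-x_2)\big). \tag{20}$$

This system is input-affine, with the nonvanishing input vector $g=(\beta(x_2)x_2^2,\,1)^T$. It agrees with (19) near the origin, and $\eta=-\varphi(x_2)$ again reaches the origin in two steps. Assumption 2 holds because $\partial\Psi/\partial x_1=\beta$, while $\partial\Psi/\partial x_2=1$ wherever $\beta=0$.

Two successive inputs also move the state in two independent directions almost everywhere. To see this, let $s$ and $s'$ be the next two values of $x_2$, and differentiate the first coordinate after two steps with respect to $s$. The derivative equals one if $\beta(s)=0$. Otherwise it is affine in $s'$ with slope $\frac{d}{ds}(\beta(s)s^2)$, which is nonzero for almost every such $s$. What is missing from (S) is the fixed direction.

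On the strip $1/3<x_2<2$, a state is fixed exactly when $x_2^+=x_2$. So under any admissible control, $x_2^+-x_2$ has one sign on the whole strip.

With zero input, $(0,1/2)\to(1/8,1)\to(-7/8,0)\to0$, at a total cost below 3. Choose small discs $D_1$ and $D_2$ in the strip, centered at the first two of these points, on which $V^*<3$. Make them small enough that $\varphi(x_2)-x_2>1/3$ on $D_1$ and $\varphi(x_2)-x_2<-1/3$ on $D_2$.

Whichever sign occurs, $|u|>1/3$ throughout one of the two discs, and $J_u\ge R/9$ there. For $R>27$, the conclusion (15) therefore fails for small $\varepsilon$ on any $\Omega$ that contains both discs.

## 7. Conclusion

Under the rank conditions of Assumptions 2 and 3, the existence of one globally admissible control implies the existence of admissible controls whose costs are arbitrarily close in mean to the HDP limit. With a smooth exponentially stabilizing control near the origin and a locally quadratic bound on the state cost, a single action network achieves this on any prescribed compact set and stabilizes every state in it. For scalar systems with nonvanishing input gain, the admissible optimum is the optimum over nested trajectories, and it can be much larger than the HDP limit.

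These are existence results. They give no bound on the size of the network or on its stability margin, and they do not say that a particular training rule finds it. For a single input of varying direction the conclusion can fail, and we do not know whether it holds for generic systems of that kind.

## 8. References

Alberti, G. (1991). A Lusin type theorem for gradients. *J. Functional Analysis*, vol. 100, pp. 110–118.

Al-Tamimi, A., F. L. Lewis, M. Abu-Khalaf. (2008). Discrete-time nonlinear HJB solution using approximate dynamic programming: convergence proof. *IEEE Trans. Systems, Man, and Cybernetics, Part B*, vol. 38, pp. 943–949.

Al-Tamimi, A., M. Abu-Khalaf, F. L. Lewis. (2009). Heuristic dynamic programming nonlinear optimal controller. *Machine Learning*, ed. A. Mellouk and A. Chebira, I-Tech, Vienna.

Ancona, F., A. Bressan. (2007). Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré C*, vol. 24, pp. 279–310.

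Bertsekas, D. P. (2017). Value and policy iterations in optimal control and adaptive dynamic programming. *IEEE Trans. Neural Networks and Learning Systems*, vol. 28, pp. 500–509.

Bertsekas, D. P., J. N. Tsitsiklis. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Coppel, W. A. (1955). The solution of equations by iteration. *Proc. Cambridge Philosophical Society*, vol. 51, pp. 41–43.

Grimm, G., M. J. Messina, S. E. Tuna, A. R. Teel. (2005). Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automatic Control*, vol. 50, pp. 546–558.

Hornik, K., M. Stinchcombe, H. White. (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks*, vol. 3, pp. 551–560.

Jones, M., M. M. Peet. (2020). Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828.

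Kellett, C. M., A. R. Teel. (2004). Discrete-time asymptotic controllability implies smooth control-Lyapunov function. *Systems & Control Letters*, vol. 52, pp. 349–359.

Korda, M., D. Henrion, C. N. Jones. (2016). Controller design and value function approximation for nonlinear dynamical systems. *Automatica*, vol. 67, pp. 54–66.

Krasnosel'skii, M. A., P. P. Zabreiko. (1984). *Geometrical Methods of Nonlinear Analysis*. Springer.

Kunisch, K., D. Vásquez-Varas. (2024). Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. *J. Differential Equations*, vol. 411.

Liu, D., Q. Wei. (2014). Policy iteration adaptive dynamic programming algorithm for discrete-time nonlinear systems. *IEEE Trans. Neural Networks and Learning Systems*, vol. 25, pp. 621–634.

Meadows, E. S., M. A. Henson, J. W. Eaton, J. B. Rawlings. (1995). Receding horizon control and discontinuous state feedback stabilization. *Int. J. Control*, vol. 62, pp. 1217–1229.

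Nakamura-Zimmerer, T., Q. Gong, W. Kang. (2022). Neural network optimal feedback control with guaranteed local stability. *IEEE Open J. Control Systems*, vol. 1, pp. 210–222.

Wei, Q., D. Liu, H. Lin. (2016). Value iteration adaptive dynamic programming for optimal control of discrete-time nonlinear systems. *IEEE Trans. Cybernetics*, vol. 46, pp. 840–853.

Werbos, P. J. (1992). Approximate dynamic programming for real-time control and neural modeling. *Handbook of Intelligent Control*, ed. D. A. White and D. A. Sofge, Van Nostrand Reinhold.
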